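# A short proof of the local convergence theorem for adaptive stochastic approximation

Claude

*Autonomous unpublished manuscript*

(Robbins–Monro scheme/iterated logarithm/exponential supermartingale)

**ABSTRACT** Consider the scheme $x_{n+1}=x_n-y_n/(nb_n)$ for locating the root $\theta$ of a regression function with slope $\beta>0$ at $\theta$. Assume the usual sign and linear growth conditions, independent and identically distributed errors of finite variance, and positive gains $b_n$ that are almost surely bounded away from $0$ and $\infty$ and are predictable up to a square-summable error. Lai and Robbins showed, for predictable gains and under their Condition C, that a late string of gains $b_m,\dots,b_n$ not exceeding $(2-\eta)\beta$ forces $x_j-\theta=O(j^{-1/2}(\log\log j)^{1/2})$ for $m^k\le j\le n$. This note gives a short, self-contained proof that covers both cases and needs no Wiener approximation or prior convergence theorem. The proof also yields $k=2/\eta$, the smallest exponent valid for all such schemes.

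---

Suppose that the errors $\epsilon_1,\epsilon_2,\dots$ are independent and identically distributed, with mean $0$ and variance $\sigma^2<\infty$. Suppose also that they are adapted to a filtration $\{\mathfrak F_n\}$, with $\epsilon_n$ independent of $\mathfrak F_{n-1}$. A sequence is called *predictable* if its $n$th term is $\mathfrak F_{n-1}$-measurable for every $n$. Starting from an $\mathfrak F_0$-measurable $x_1$, let

$$y_n=M(x_n)+\epsilon_n,\qquad x_{n+1}=x_n-y_n/(nb_n),\qquad n\ge1. \tag*{[1]}$$

Here $M$ is a Borel function satisfying

$$M(\theta)=0,\qquad M'(\theta)=\beta>0, \tag*{[2]}$$

$$\inf_{\delta\le|x-\theta|\le1/\delta}(x-\theta)M(x)>0\quad\text{whenever }0<\delta<1, \tag*{[3]}$$

$$|M(x)|\le c|x|+d\quad\text{for all }x,\text{ with constants }c,d>0. \tag*{[4]}$$

The gains $b_n$ are random variables such that, almost surely (a.s.),

$$0<\inf b_n\le\sup b_n<\infty, \tag*{[5]}$$

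$$\sum_1^\infty(b_n-b_n')^2<\infty\quad\text{for some predictable sequence }\{b_n'\}. \tag*{[6]}$$

Write $h_n=n^{-1/2}(\log\log n)^{1/2}$ for $n\ge16$, so that $h_n\ge n^{-1/2}$.

For a constant gain below $2\beta$, the rate $h_n$ is given by the law of the iterated logarithm for the Robbins–Monro scheme (cf. refs. 1 and 2). Time-uniform bounds of this order have recently been obtained under other hypotheses (ref. 3). For random gains, Lai and Robbins (ref. 4) proved that the rate is already attained within any sufficiently long and late string of gains at most $(2-\eta)\beta$. Their theorem 3 treats predictable gains, for which [6] is trivial. Their theorem 4 treats gains satisfying a "Condition C," which is shown below to imply [6]. The following statement therefore contains their theorems 1–4.

**THEOREM 1.** *Assume* [1]–[6]. *At every sample point $\omega$ of an event of probability* 1, $x_n\to\theta$ *and the following holds. Given $0<\eta<2$, put $k=2/\eta$. There exist $C$ and $m_0$, depending on $\omega$ and $\eta$, such that for all integers $m\ge m_0$ and $n\ge m^k$,*

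$$\max_{m\le j\le n}b_j\le(2-\eta)\beta\ \Longrightarrow\ |x_j-\theta|\le Ch_j\quad\text{for all }m^k\le j\le n. \tag*{[7]}$$

*In particular, $x_n-\theta=O(h_n)$ a.s. on $\{\limsup b_n<2\beta\}$.*

In ref. 4 the exponent $k$ is an unspecified integer. Any integer $k\ge2/\eta$ will do, since increasing $k$ only weakens [7].

The only earlier proof of [7] known to me is that of ref. 4. It imports the convergence of $x_n$ from ref. 2, and it bounds the weighted errors by a Wiener approximation resting on ref. 5. It then solves the recursion as a sum of products, sums by parts, and estimates the differences of the weights. The proof below replaces the Wiener approximation by an elementary exponential inequality. It replaces the other steps by one telescoping inequality, which gives in turn boundedness, convergence, and [7]. The Wiener approximation and the exact iterated logarithm constant in lemma 1 of ref. 4 are neither used nor recovered.

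The devices themselves are known. The supermartingale in Lemma 1 is a cruder form of those of Bercu and Touati (ref. 6) and Delyon (ref. 7), and passing from such supermartingales to iterated logarithm bounds is standard (cf. refs. 8 and 9). Pathwise analysis in terms of averaged errors appears in Ljung (ref. 10) and in Wang, Chong, and Kulkarni (refs. 11 and 12). Recursive inequalities like [11] below go back to Chung (ref. 13). The contribution here is their combination into a complete short proof, together with the value of $k$.

Besides the strong law of large numbers and the Borel–Cantelli lemma, the proof uses only Ville's inequality (cf. ref. 9): a nonnegative supermartingale with $Z_0=1$ satisfies $P[\sup_n Z_n\ge a]\le1/a$ for every $a>0$. All of the probability is in the following lemma.

**LEMMA 1.** *Let $S_0=0$ and $S_n=\sum_1^n\epsilon_i/b_i$. Under* [5] *and* [6], $S_n=O(nh_n)$ *a.s.*

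*Proof:* Put $v_i=1/b_i'$, with $v_i=0$ if $b_i'=0$, and let

$$T_n=\sum_1^n v_i\epsilon_i,\qquad Q_n=\sum_1^n v_i^2(\epsilon_i^2+\sigma^2).$$

By [5] and [6], a.s. $b_i'\ge\frac12\inf b_n$ for all large $i$. Hence $\sup|v_i|<\infty$ and $\sum(b_i^{-1}-v_i)^2<\infty$ a.s. The strong law gives $\sum_1^n\epsilon_i^2=O(n)$ a.s. It follows that $Q_n=O(n)$ and, by the Schwarz inequality, that $S_n-T_n=O(\sqrt n)$ a.s. It remains to bound $T_n$.

For every real $x$,

$$e^{x-x^2}\le\frac1{1-x+x^2}\le1+x+x^2, \tag*{[8]}$$

because $e^{x^2-x}\ge1-x+x^2>0$ and $(1-x+x^2)(1+x+x^2)=1+x^2+x^4$. Thus for every real $t$,

$$E\exp\{t\epsilon_i-t^2(\epsilon_i^2+\sigma^2)\}\le(1+t^2\sigma^2)e^{-t^2\sigma^2}\le1.$$

Apply this conditionally on $\mathfrak F_{i-1}$, with $t=\lambda v_i$. It shows that $\exp(\lambda T_n-\lambda^2Q_n)$ is a nonnegative supermartingale starting at $1$, for every real $\lambda$.

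For $r=2,3,\dots$, let $\lambda_r=(2^{-r}\log r)^{1/2}$. Ville's inequality with $\lambda=\pm\lambda_r$ gives

$$P\big[\lambda_r|T_n|\ge\lambda_r^2Q_n+2\log r\ \text{ for some }n\big]\le2/r^2. \tag*{[9]}$$

By the Borel–Cantelli lemma, a.s. for all large $r$ and all $2^{r-1}<n\le2^r$,

$$|T_n|\le\lambda_rQ_n+\frac{2\log r}{\lambda_r}=O\big((2^r\log r)^{1/2}\big)=O(nh_n).\qquad\blacksquare$$

*Proof of Theorem 1:* Translate so that $\theta=0$. Fix a sample point at which [5] holds and $S_n=O(nh_n)$. The rest of the argument is deterministic.

Let $g(x)=M(x)/x$ for $x\ne0$, and let $g(0)=\beta$. By [2], $g$ is continuous at $0$. By [2]–[4], it is bounded above on the whole line and has a positive lower bound on every bounded set. Define

$$d_i=g(x_i)/b_i,\qquad z_i=x_i+S_{i-1}/i.$$

Then $0<d_i\le D$ for some $D<\infty$, and $x_i-z_i=O(h_i)$. The scheme [1] reads $x_{i+1}=(1-d_i/i)x_i-(S_i-S_{i-1})/i$, or equivalently

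$$z_{i+1}=\Big(1-\frac{d_i}i\Big)z_i+\frac{d_iS_{i-1}}{i^2}-\frac{S_i}{i(i+1)}. \tag*{[10]}$$

Fix an integer $N\ge\max(D,16)$. By [10], there is a $K$ such that

$$|z_{i+1}|\le(1-d_i/i)|z_i|+Kh_i/i\quad\text{for }i\ge N. \tag*{[11]}$$

If $i\ge N$ and $0\le p\le d_i$, then $0\le1-d_i/i\le e^{-p/i}$ and $(1+1/i)^p\le e^{p/i}\le e$. Multiplying [11] by $(i+1)^p$ therefore gives

$$(i+1)^p|z_{i+1}|\le i^p|z_i|+eKi^{p-1}h_i.$$

These inequalities telescope. If $N\le m\le j$ and $d_i\ge p\ge0$ for $m\le i<j$, then

$$j^p|z_j|\le m^p|z_m|+eK\sum_{i=m}^{j-1}i^{p-1}h_i. \tag*{[12]}$$

We apply [12] with three values of $p$, noting that $\sum i^{p-1}h_i$ converges when $p<\frac12$.

(*i*) Take $p=0$ and $m=N$. Then $z_j$ is bounded, and hence so is $x_j$. Consequently $\inf g(x_i)>0$, and by [5] there is a $q$ with $0<q<\frac12$ and $d_i\ge q$ for all $i$.

(*ii*) Take $p=q$ and $m=N$. Then $A=\sup_{j\ge N}j^q|z_j|$ is finite. Hence $x_j\to0$ and $g(x_j)\to\beta$.

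(*iii*) Let $0<\eta<2$ and $k=2/\eta$. Since $k(p-\frac12)=p$ at $p=1/(2-\eta)$, we can choose a slightly smaller $p$ such that

$$\tfrac12<p<1/(2-\eta),\qquad p-q\le k(p-\tfrac12).$$

By (*ii*), there is an $m_0\ge N$ with $g(x_i)\ge p(2-\eta)\beta$ for all $i\ge m_0$. If $m\ge m_0$ and the hypothesis of [7] holds, then $d_i\ge p$ for $m\le i\le n$. For $m^k\le j\le n$ we have $m^{p-q}\le j^{p-1/2}$, so [12] gives

$$j^p|z_j|\le Aj^{p-1/2}+eK(\log\log j)^{1/2}\sum_{i=1}^j i^{p-3/2}\le C'j^ph_j,$$

where $C'$ depends only on $A$, $K$, and $p$. Because $x_j-z_j=O(h_j)$, this proves [7].

Finally, if $\limsup b_n<2\beta$, the hypothesis of [7] holds for some $\eta$, some $m\ge m_0$, and all $n\ge m$. This gives the last assertion. $\blacksquare$

Condition C of ref. 4 allows $b_n$ to depend on the current observation. It is the hypothesis of the next lemma.

**LEMMA 2.** *Suppose that $\{b_n'\}$ and $\{u_n\}$ are predictable and that, a.s., $\sum u_n^2<\infty$ and $b_n-b_n'=O(|u_n\epsilon_n|)$. Then* [6] *holds.*

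*Proof:* For $L>0$, the indicator $I_n$ of $\{u_1^2+\dots+u_n^2\le L\}$ is predictable, so

$$E\sum I_nu_n^2\epsilon_n^2=\sigma^2E\sum I_nu_n^2\le\sigma^2L.$$

Thus $\sum u_n^2\epsilon_n^2<\infty$ a.s. on $\{\sum u_n^2\le L\}$. Let $L\to\infty$ through the integers. $\blacksquare$

Corollaries 1 and 2 of ref. 4, on the averages $\bar x_j=j^{-1}\sum_1^jx_i$, follow by the argument given there.

**COROLLARY 1.** *Assume* [1]–[6]. *At almost every sample point, for each $0<\eta<2$ there exist $C_1$ and $m_0$ such that, with $k=2/\eta$, for all $m\ge m_0$ and $n\ge m^{2k}$,*

$$\max_{m\le j\le n}b_j\le(2-\eta)\beta\ \Longrightarrow\ |\bar x_j-\theta|\le C_1h_j\quad\text{for all }m^{2k}\le j\le n+\sqrt n.$$

*Proof:* In $\sum_1^j|x_i-\theta|$, at most $2\sqrt j$ indices satisfy $i<m^k$ or $i>n$. Each of these contributes at most $\sup_i|x_i-\theta|<\infty$. By [7], the other indices contribute at most $C\sum_{16}^jh_i\le2Cjh_j$. $\blacksquare$

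The following example shows that no exponent below $2/\eta$ serves for all schemes, whatever the distribution of the errors. Let $M(x)=x$ and $1<k<2/\eta$. Then $(k-1)/(2-\eta)<k/2$, so we may choose $B>2$ with

$$\gamma=\frac1B+\frac{k-1}{2-\eta}<\frac k2.$$

Take integers $m_r$ and $n_r=\lceil m_r^k\rceil$ such that $m_1>\max\{1,1/(2-\eta)\}$, $m_{r+1}>n_r$, and $\log m_{r+1}/\log n_r\to\infty$. Put $b_i=2-\eta$ on the intervals $m_r\le i\le n_r$, and $b_i=B$ elsewhere. At time $n_r$, the trajectories started from $x_1=0$ and $x_1=1$ with the same errors differ by

$$\prod_{i<n_r}\Big(1-\frac1{ib_i}\Big)=\exp\Big\{-\sum_{i<n_r}\frac1{ib_i}+O(1)\Big\}=m_r^{-\gamma+o(1)},$$

whereas $h_{n_r}=m_r^{-k/2+o(1)}$. At every sample point, therefore, at least one of the two trajectories violates [7] with this $k$, for every choice of $C$ and $m_0$. For one of the two starting values this happens with probability at least $\frac12$. Since $n_r/m_r\to\infty$, the example also shows that the power $m^k$ in [7] cannot be replaced by a constant multiple of $m$.

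---

1. Gaposhkin, V. F. & Krasulina, T. P. (1975) *Theory Probab. Appl.* **19**, 844–850.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Stat.* **7**, 1196–1221.
3. Pham, T., Rinaldo, A. & Sarkar, P. (2025) "Time-uniform concentration bounds for iterative algorithms," arXiv:2511.18273.
4. Lai, T. L. & Robbins, H. (1979) "Local convergence theorems for adaptive stochastic approximation schemes," *Proc. Natl. Acad. Sci. USA* **76**, 3065–3067.
5. Jain, N. C., Jogdeo, K. & Stout, W. F. (1975) *Ann. Probab.* **3**, 119–145.
6. Bercu, B. & Touati, A. (2008) *Ann. Appl. Probab.* **18**, 1848–1869.
7. Delyon, B. (2009) *Electron. J. Probab.* **14**, 752–779.
8. de la Peña, V. H., Klass, M. J. & Lai, T. L. (2004) *Ann. Probab.* **32**, 1902–1933.
9. Howard, S. R., Ramdas, A., McAuliffe, J. & Sekhon, J. (2020) *Probab. Surv.* **17**, 257–317.
10. Ljung, L. (1978) *Ann. Stat.* **6**, 680–696.
11. Wang, I.-J., Chong, E. K. P. & Kulkarni, S. R. (1997) *Math. Control Signals Syst.* **10**, 41–60.
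12. Chong, E. K. P., Wang, I.-J. & Kulkarni, S. R. (1999) *IEEE Trans. Inf. Theory* **45**, 810–814.
13. Chung, K. L. (1954) *Ann. Math. Stat.* **25**, 463–483.
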